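\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumptions}[proposition]{Assumptions}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Bin}{Bin}

\title{Method comparison with repeated measurements -- sharp limits for errors with median zero in both variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passing-Bablok regression compares two measurement methods by medians, but it requires their errors to have the same distribution up to the unknown slope. We determine what is possible if the errors are only independent and continuous with median zero, and their distributions may differ between methods and between specimens. The data are $p$ replicates per method for each of $m$ specimens.
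For $p\to\infty$ with $\log p=o(\log m)$ we find the exact detection threshold for the mean disagreement of the methods, measured on the probability scale. It is asymptotic to $\pi/\sqrt{2p\log m}$ if $\log m=o(p)$ and to $\pi/(2p)$ if $m\ge16^p$, with an explicit transition in between. A rank test whose level holds in every sample size attains it. In contrast, one-sided monotone tests based on ranks within specimens are powerless against some disagreement of size $1/\sqrt{3p}$, however large $m$ is.
If the quantile functions are H\"older smooth of order $s\ge1$ between the quartiles and the true values are spread out, the minimax error for the slope is of order $(mp)^{-1/2}+(p\log m)^{-s/2}+p^{-s}$ for all $m,p\ge2$.
We also give a confidence region for the line that is valid without smoothness. In the limit above its diameter has the optimal order for $s=1$.
\end{abstract}

keywords: method comparison, Passing-Bablok regression, repeated observations, errors-in-variables, median test, incidental parameters, minimax risk

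\section{Introduction}

Suppose that the true values of two measurement methods satisfy $\tilde y=\alpha+\beta\tilde x$ and that both are observed with error. A standard robust tool for this problem is the Passing-Bablok regression (PBR)~\cite{PB}, a relative of the Theil-Sen estimator~\cite{Sen}. Baumdicker and H\"olker~\cite{BH} adapted it to repeated measurements by omitting the slopes within groups, and derived a test for the equivalence of two methods.

Their procedure needs no normality, but it rests on a strong condition: the error of $y$ is distributed like $\beta$ times the error of $x$. Later versions of PBR let the error distribution vary between specimens and keep this condition~\cite{Dufey,RD}. It fails if two equally calibrated methods differ in precision or skewness. For a comparison by medians it would be natural to assume only that each true value is the median of its measurements. Replicates carry information about the errors, so one may hope that they can replace the condition.

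Here we determine how far they can. We consider $m$ specimens with $p$ replicates per method, and $2m$ unrelated continuous error distributions with median zero. For $m=1$, testing equivalence is the Behrens-Fisher problem for medians. Mood's median test~\cite{Mood} does not hold its level there~\cite{Pratt}, and corrections such as~\cite{FR} rely on large $p$. For large $m$ the bias of a single specimen becomes the obstacle, because it need not average out. The same obstacle occurs in quantile regression with fixed effects. For that model, Rosen~\cite{Rosen} studies set identification in short panels, \cite{KGM,GGV} give sufficient growth conditions for particular estimators, and~\cite{CW} treats bias correction. We are not aware of matching upper and lower bounds in either problem.

We obtain the exact asymptotic detection threshold for the equivalence test, without smoothness, when $p\to\infty$ and $\log p=o(\log m)$. Under local H\"older smoothness we obtain the minimax rate for the slope for all $m,p\ge2$. Our strategy of combining unbiased estimates of polynomials with moment matching goes back to~\cite{LNS,CL}. The orders $1/p$ and $1/\sqrt{p\log m}$ were found in~\cite{TKV,VKVK} for the mixing distribution of binomial counts; see~\cite{RC} for distributions of means. Those papers estimate a distribution and give rates up to constants. The main new step here reduces the comparison of two arbitrary distributions at their medians to the $L^1$ approximation of the sign function, without loss in the constant.

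Section~\ref{sec:model} gives the assumptions and defines the rank statistic. The results follow in section~\ref{sec:results}. Section~\ref{sec:discussion} compares them with classical procedures, and section~\ref{sec:proofs} contains the proofs.

\section{Repeated measurements with errors of median zero}\label{sec:model}

\subsection{The model}

We observe $x_{i,k}$ and $y_{i,k}$ for replicates $i=1,\dots,p$ and specimens $k=1,\dots,m$, where $m,p\ge2$.

\begin{assumptions}[grouped data]\label{A1}
All $2mp$ measurements are independent. The $x_{i,k}$ have a continuous distribution function $F_k$, and the $y_{i,k}$ have a continuous distribution function $G_k$. The true values $\tilde x_k$ and $\tilde y_k$ are medians of $F_k$ and $G_k$.
\end{assumptions}

We call $(F_k,G_k)_{k\le m}$ a \emph{configuration}. The equivalence test needs nothing more. For the regression line we use one or both of the following.

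\begin{assumptions}[linear relationship]\label{A2}
There are $\alpha\in\mathbb R$ and $\beta>0$ with $\tilde y_k=\alpha+\beta\tilde x_k$ for all $k$.
\end{assumptions}

\begin{assumptions}[smoothness $s\ge1$ with bound $B$]\label{A3}\quad
\begin{itemize}
\item[i)] Let $s_0=\lceil s\rceil-1$. On $[\frac14,\frac34]$, the quantile function $Q$ of each $F_k$ and each $G_k$ satisfies $|Q^{(j)}|\le B$ for $0\le j\le s_0$ and $|Q^{(s_0)}(u)-Q^{(s_0)}(v)|\le B|u-v|^{s-s_0}$.
\item[ii)] The empirical distribution of $\tilde x_1,\dots,\tilde x_m$ has variance at least $1$.
\end{itemize}
\end{assumptions}

For $s=1$, the H\"older condition says that the densities are at least $1/B$ between the quartiles. The tails are unrestricted.

\subsection{Estimating the disagreement from ranks}

\begin{definition}[disagreement]
For continuous $F$ and $G$ let
\[
\Delta(F,G)=F(t)-G(t),\qquad\text{where }F(t)+G(t)=1.
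\]
This does not depend on the choice of the pooled median $t$. We write $\Delta_k=\Delta(F_k,G_k)$ and $\bar\Delta=\frac1m\sum_k\Delta_k$.
\end{definition}

This is the quantity behind Mood's test. It vanishes if and only if $F$ and $G$ have a common median. If both densities are close to $f$ between the medians, it is close to $f\cdot(\tilde y-\tilde x)$. Equivalence of the methods is thus the hypothesis
\[
H_0:\quad\Delta_1=\dots=\Delta_m=0.
\]

We will approximate $\Delta(F,G)$ by $\int P(F,G)\,d(F-G)$ for a polynomial $P$. The error turns out to be at most
\[
e(P)=\frac12\int_0^{2\pi}\max_{\substack{\varphi,\psi\in[0,\pi]\\ \varphi+\psi=\omega}}
\Big\{\max(\sin\varphi,\sin\psi)\,\Big|P\big(\sin^2\tfrac\varphi2,\sin^2\tfrac\psi2\big)-\tfrac12\sgn(\pi-\omega)\Big|\Big\}\,d\omega .
\]
The degree that we can afford is governed by
\[
\lambda_{d,n}=\prod_{j=1}^d\frac{n+1-j}{n+1+j}\quad(0\le d\le n),\qquad \lambda_{d,n}=0\quad(d>n).
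\]

\begin{definition}[rank estimate of the disagreement]\label{def:T}\quad
\begin{enumerate}
\item Let $d$ be the largest integer in $\{1,\dots,p-1\}$ with $\lambda_{d,p-1}\ge p^4/\sqrt m$, and let $d=0$ if there is none.
\item Let $P_d$ minimize $e(P)$ over the compact set of real polynomials of degree at most $d$ in each variable with $|P|\le d$ on $[0,1]^2$.
\item Let $w$ be the array of Bernstein coefficients of $P_d$. That is, $\E[w(J,J')]=P_d(u,v)$ for independent $J\sim\Bin(p-1,u)$ and $J'\sim\Bin(p-1,v)$.
\item With $W_{i,k}(t)=w\big(\#\{j\ne i:x_{j,k}<t\},\,\#\{j\ne i:y_{j,k}<t\}\big)$ set
\[
\hat\Delta_k=\frac1p\sum_{i=1}^p\big(W_{i,k}(x_{i,k})-W_{i,k}(y_{i,k})\big),\qquad T=\frac1m\sum_{k=1}^m\hat\Delta_k .
\]
\end{enumerate}
\end{definition}

\section{Results}\label{sec:results}

Fix a level $\gamma\in(0,1)$. Let $h(\kappa)=(1+\kappa)\log(1+\kappa)+(1-\kappa)\log(1-\kappa)$ and
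\[
D=D(m,p)=\max\{t\in[0,p]:\ 2p\,h(t/p)\le\log m\}.
\]
The function $h$ is convex on $[0,1]$ with $\kappa^2\le h(\kappa)\le2\kappa^2$, so $D$ is of order $\min(p,\sqrt{p\log m})$. More precisely, $D\sim\sqrt{(p\log m)/2}$ if $\log m=o(p)$, and $D=p$ if and only if $m\ge16^p$. Limits in Theorems~\ref{T1} and~\ref{T3} refer to
\begin{equation}\label{regime}
p\to\infty,\qquad \log p=o(\log m).
\end{equation}

\begin{theorem}[exact threshold for the equivalence of two methods]\label{T1}
Consider all configurations that satisfy Assumptions~\ref{A1}.

(a) For all $m$ and $p$, the closed interval $I$ with centre $T$ and half-length $e(P_d)+p^{-2}\sqrt{8\log(2/\gamma)}$ contains $\bar\Delta$ with probability at least $1-\gamma$. Hence rejecting $H_0$ if $0\notin I$ is a test of level $\gamma$. Under~\eqref{regime} the half-length is at most $(1+o(1))\pi/(4D)$.

(b) Under~\eqref{regime},
\[
\inf_{\tilde T}\ \sup_{(F_k,G_k)}\E|\tilde T-\bar\Delta|=(1+o(1))\,\frac{\pi}{4D},
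\]
where the infimum is over all estimators. The estimator $T$ attains this risk.

(c) Under~\eqref{regime}, let $\varepsilon\in(0,1)$ be fixed. The power of the test in (a) tends to $1$ uniformly over $|\bar\Delta|\ge(1+\varepsilon)\pi/(2D)$. For every test of $H_0$ with level $\gamma$, the infimum of the power over $\bar\Delta\ge(1-\varepsilon)\pi/(2D)$ is at most $\gamma+o(1)$.
\end{theorem}

\begin{theorem}[minimax rate for $\beta$]\label{T2}
For each $s\ge1$ there is a $B_0(s)$ with the following property. For $B\ge B_0(s)$ there are $c,C>0$, depending only on $s$ and $B$, such that for all $m,p\ge2$
\[
cR_s\le\inf_{\hat\beta}\ \sup\ \E|\hat\beta-\beta|\le CR_s,\qquad
R_s=\frac1{\sqrt{mp}}+\frac1{(p\log m)^{s/2}}+\frac1{p^s}.
\]
The supremum is over all configurations that satisfy Assumptions~\ref{A1}--\ref{A3}. The same bounds hold for the estimation of $\alpha$ if $\beta=1$ is known.
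\end{theorem}

\begin{remark}[number of replicates]\label{rem:number}
For fixed $p$, no estimator of $\beta$ is uniformly consistent as $m\to\infty$, whatever the value of $s$. For $s>1$, comparing the three terms shows that the parametric rate $(mp)^{-1/2}$ is attainable if and only if
\[
m=O\big(p^{s-1}(\log p)^s\big).
\]
\end{remark}

The estimator in the proof of Theorem~\ref{T2} uses $s$ and $B$. A confidence region needs neither. For $a\in\mathbb R$ and $b>0$ replace each $x_{i,k}$ by $a+bx_{i,k}$. Apply Definition~\ref{def:T} to two disjoint sets of $q=\lfloor p/2\rfloor$ replicates, with $(m^{1/4},q)$ in place of $(m,p)$ in step~1. Let $d'$ be the resulting degree, and let $V_k(a,b)$ be the product of the two estimates for specimen $k$. Define
\[
\mathcal C=\Big\{(a,b):\ b>0,\ \ \frac1m\sum_{k=1}^mV_k(a,b)\le e(P_{d'})^2+m^{-1/4}\sqrt{32\log(1/\gamma)}\Big\}.
\]

\begin{theorem}[confidence region for $(\alpha,\beta)$]\label{T3}\quad

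(a) Under Assumptions~\ref{A1} and~\ref{A2}, $\Prob((\alpha,\beta)\in\mathcal C)\ge1-\gamma$ for all $m$ and $p$.

(b) Suppose that also Assumptions~\ref{A3} hold with $s=1$. Under~\eqref{regime}, the diameter of $\mathcal C$ is at most $C/D$ with probability tending to $1$, uniformly over configurations. Here $C$ depends only on $B$.

(c) Let $\gamma\le\frac14$ and $B\ge B_0(1)$. Every region with coverage at least $1-\gamma$ has, for some configuration as in (b), diameter at least $c/D$ with probability at least $\frac14$. Here $c>0$ is an absolute constant.
\end{theorem}

\section{Discussion and comparison with classical procedures}\label{sec:discussion}

For two well separated specimens, a slope in the Block-Passing-Bablok regression exceeds $\beta$ according to the sign of a difference of two residuals $y-\beta x$. Under the assumptions of~\cite{BH} this difference is symmetric. Under Assumptions~\ref{A1} and~\ref{A2} its median need not be zero, and more replicates do not change that.

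One might instead compare the two methods within each specimen by a familiar rank test and widen the critical value until the level holds. This cannot reach the threshold of Theorem~\ref{T1}. Call a test a \emph{monotone rank test} if it depends only on the pattern of $x$'s and $y$'s in the sorted measurements of each specimen, and if increasing a $y$ never lowers the probability of rejection. Examples are the one-sided stratified Wilcoxon test~\cite{vE} and the one-sided stratified median test, with any critical values.

\begin{proposition}[monotone rank tests]\label{P}
There are continuous $F,G$ with $\Delta(F,G)=1/\sqrt{3p}$ such that, for every $m$, every monotone rank test of $H_0$ with level $\gamma$ has power at most $\gamma$ when $(F_k,G_k)=(F,G)$ for all $k$.
\end{proposition}

Thus, with enough specimens, detecting every mean disagreement of at least $\delta$ takes about $\pi/(2\delta)$ replicates as $\delta\to0$. A monotone rank test needs more than $1/(3\delta^2)$.

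If $\beta=1$ is known, $\alpha$ is the coefficient of a binary covariate in a median regression with fixed effects, $m$ units and $2p$ periods. Remark~\ref{rem:number} then gives the exact range of the parametric rate in this case of the model of~\cite{KGM,GGV}. General covariates and serial dependence are not covered.

Our results describe what the data can reveal, and we have not tuned the procedures for small samples. For realistic $m$ the gain over $p^{-1/2}$ is only a factor of order $\sqrt{\log m}$. For study design, the lower bounds show that additional specimens are a poor substitute for additional replicates if the errors are only known to have median zero.

\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ may change from line to line and never depend on $m$, $p$ or the configuration. For $w:\{0,\dots,n\}\to\mathbb R$ let $\|w\|^2=\frac1{n+1}\sum_jw(j)^2$, and use the same normalization for arrays. We begin with consequences of the spectral decomposition of the Bernstein-Durrmeyer operator~\cite{Derr}.

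\begin{lemma}\label{L1}
Let $J\sim\Bin(n,u)$.

(a) For a polynomial $P$ of degree at most $d\le n$ there is a unique $w$ with $\E_u[w(J)]=P(u)$ for all $u$, and $\|w\|^2\le\lambda_{d,n}^{-1}\int_0^1P^2$. For two independent counts and degree at most $d$ in each variable, the bound is $\lambda_{d,n}^{-2}\iint P^2$.

(b) If a signed measure $\mu$ on $[0,1]$ with total variation at most $2$ annihilates all polynomials of degree less than $d$, then $\sum_j\big(\int\Prob_u(J=j)\,\mu(du)\big)^2\le4(n+1)\lambda_{d,n}$.

(c) For $d\le n$ we have $(n+1)\,h\big(\frac d{n+1}\big)\le-\log\lambda_{d,n}\le(n+1)\,h\big(\frac{d+1}{n+1}\big)$.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[0,1]$ and $J\sim\Bin(n,U)$, so that $J$ is uniform on $\{0,\dots,n\}$. Put $Mf(j)=\E[f(U)\mid J=j]$. The adjoint is $M^*w(u)=\E_u[w(J)]$. Since
\[
\E[U^l\mid J]=\frac{(J+1)\cdots(J+l)}{(n+2)\cdots(n+l+1)},
\]
the self-adjoint operator $M^*M$ maps $u^l$ to $\lambda_{l,n}u^l$ plus terms of lower degree. Its eigenfunctions are therefore the orthonormal Legendre polynomials $L_l$ on $[0,1]$. The $ML_l$ are orthogonal with $\|ML_l\|^2=\lambda_{l,n}$, which decreases in $l$.

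For (a), write $P=\sum a_lL_l$ and take $w=\sum a_l\lambda_{l,n}^{-1}ML_l$. In two variables use tensor products. Uniqueness holds because the Bernstein polynomials form a basis.

For (b), use $(n+1)\Prob_u(J=j)=\sum_{l\le n}ML_l(j)L_l(u)$. The sum in question equals $\frac1{n+1}\sum_{l=d}^n\lambda_{l,n}(\int L_l\,d\mu)^2$, and $|L_l|\le\sqrt{2l+1}$.

For (c), note that $-\log\lambda_{d,n}=\sum_{j=1}^dh'(\frac j{n+1})$ and that $h'$ is non-negative and increasing.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}: upper bounds}

\emph{Step 1: bias.} Write $F=\sin^2(\varphi/2)$ and $G=\sin^2(\psi/2)$, where $\varphi,\psi:\mathbb R\to[0,\pi]$ are continuous and non-decreasing. Let $\omega=\varphi+\psi$. Then $F+G-1$ has the sign of $\omega-\pi$. As $F-G$ vanishes at $\pm\infty$,
\[
\Delta(F,G)=\frac12\int\sgn(\pi-\omega)\,d(F-G).
\]
Moreover, $dF+dG=\frac12(\sin\varphi\,d\varphi+\sin\psi\,d\psi)\le\frac12\max(\sin\varphi,\sin\psi)\,d\omega$. Conditioning on $x_{i,k}$ or $y_{i,k}$ gives $\E[\hat\Delta_k]=\int P_d(F_k,G_k)\,d(F_k-G_k)$. This proves the first of the bounds
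\begin{equation}\label{basic}
|\E[\hat\Delta_k]-\Delta_k|\le e(P_d),\qquad|\hat\Delta_k|\le2\sqrt m/p^2 .
\end{equation}
The second follows from $\max|w|\le p\|w\|\le pd/\lambda_{d,p-1}$ and the choice of $d$. Hoeffding's inequality now gives the coverage in (a), and $\sd(T)\le2/p^2$.

\medskip
\emph{Step 2: approximation.} We show that
\begin{equation}\label{approx}
\limsup_{d\to\infty}\ d\,e(P_d)\le\pi/4 .
\end{equation}
We use the classical fact that there is a real entire function $S_*$ of exponential type $1$ with $\int_{\mathbb R}|S_*-\sgn|=\pi$; see~\cite{Vaaler}. It implies that for each $\varepsilon>0$ there is a real $S$ with
\[
\int|S-\sgn|\le(1+\varepsilon)\pi
\]
such that $S'$ is a Schwartz function whose Fourier transform has compact support in $(-1,1)$. Indeed, take any $S_0$ with such a derivative and $S_0(\pm\infty)=\pm1$. Then $S_*-S_0$ is integrable with spectrum in $[-1,1]$. Multiply it by $g(\eta\,\cdot)$, where $g$ is a band-limited Schwartz function with $g(0)=1$ and $\eta$ is small, add $S_0$ again, and dilate slightly. Note that $S-\sgn$ decays faster than any power.

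Let $\chi$ be a real even Schwartz function whose Fourier transform is $1$ near $0$ and on the spectrum of $S'$, and vanishes outside $[-1,1]$. Then $S*\chi=S$. Put
\[
\Phi_0(\varphi,\psi)=\tfrac12S\big(d(\pi-\varphi-\psi)\big),\qquad \chi_d(\varphi,\psi)=d^2\chi(d\varphi)\chi(d\psi),
\]
so that $\Phi_0*\chi_d=\Phi_0$. Let $\Phi$ agree with $\Phi_0$ on $[0,\pi]^2$ and be even and $2\pi$-periodic in each variable. Then $\Phi*\chi_d$ is a cosine polynomial of degree at most $d$ in each variable. It therefore equals $P(\sin^2\frac\varphi2,\sin^2\frac\psi2)$ for a polynomial $P$ of the same degrees. As $P$ is bounded on $[0,1]^2$ independently of $d$, it is admissible in Definition~\ref{def:T} for large $d$.

It remains to bound $(\Phi-\Phi_0)*\chi_d$ on $[0,\pi]^2$. Let $\rho=d^{-2/3}$. The mass of $|\chi_d|$ outside $[-\rho,\rho]^2$ is $O(d^{-2})$. Take a point of the square and the box of half-width $\rho$ around it. There are three cases.
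\begin{itemize}
\item The box lies in the square. Then $\Phi=\Phi_0$ on it.
\item We have $|\pi-\varphi-\psi|>3\rho$. The reflections that define $\Phi$ map the box into itself. Hence both $\Phi$ and $\Phi_0$ equal $\frac12\sgn(\pi-\varphi-\psi)+O(d^{-2})$ on it.
\item Otherwise both coordinates are within $4\rho$ of the corner $(0,\pi)$ or of the corner $(\pi,0)$. Then $\max(\sin\varphi,\sin\psi)\le4\rho$, and $\varphi+\psi$ lies in an interval of length $6\rho$.
\end{itemize}
The convolution is $O(d^{-2})$ in the first two cases and bounded in the third. Consequently
\[
e(P)\le\frac1{4d}\int|S-\sgn|+O(d^{-2})+O(\rho^2)\le\frac{(1+\varepsilon)\pi}{4d}+O(d^{-4/3}),
\]
which proves~\eqref{approx}.

\medskip
\emph{Step 3: degree.} If $l+1\le(1-\varepsilon)D$, then Lemma~\ref{L1}(c) and the convexity of $h$ give $-\log\lambda_{l,p-1}\le\frac{1-\varepsilon}2\log m$. Under~\eqref{regime} this is eventually less than $\frac12\log m-4\log p$. Hence $\liminf d/D\ge1$. Since $D\to\infty$, we obtain $e(P_d)\le(1+o(1))\pi/(4D)$. Also $p^{-2}=o(1/D)$. This completes (a) and gives the upper bound in (b). The first claim of (c) follows by Chebyshev's inequality. \qed

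\subsection{Proof of Theorem~\ref{T1}: lower bounds}

Fix $\varepsilon\in(0,\frac14)$, and let $n=2p$ and $N=\lceil2(1+2\varepsilon)D\rceil$. For $j=0,\dots,2N-1$ put $\varphi_j=\pi j/N$ and $u_j=\sin^2(\varphi_j/2)$.

\medskip
\emph{Step 1: a family of specimens.} Let $t(u)=\frac12-(1-\varepsilon)u$. Let $z(t)$ be twice the distance of $t$ from the set
\[
\{t(u_j):j\text{ even}\}\cup\big(\mathbb R\setminus(0,\varepsilon)\big).
\]
For $u\in[0,1]$ let $H_u$ be the distribution function that spreads the masses $(1-\varepsilon)u$, $\varepsilon$ and $(1-\varepsilon)(1-u)$ uniformly over $[-1,0]$, $[0,\varepsilon]$ and $[\varepsilon,1]$. Since $z$ is $2$-Lipschitz and vanishes outside $(0,\varepsilon)$, both $F^u=H_u+z/2$ and $G^u=H_u-z/2$ are continuous distribution functions. Their disagreement is
\[
\Delta(u)=z(t(u))\in[0,\pi/N].
\]
It vanishes at $u_j$ for even $j$, and whenever $|u-\frac12|\ge\varepsilon/(2-2\varepsilon)$. Since $du/d\varphi=\sqrt{u(1-u)}$, we have for large $N$
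\begin{equation}\label{odd}
\Delta(u_j)\ge(1-\varepsilon)^2\pi/N\qquad\text{if $j$ is odd and }|u_j-\tfrac12|\le\varepsilon/4 .
\end{equation}
Each measurement falls into $[0,\varepsilon]$ with probability $\varepsilon$. Otherwise it falls to the left with probability $u$. Its distribution within each of the three intervals is free of $u$. The data of a specimen can thus be generated from one count $J\sim\Bin(n,u)$ without knowledge of $u$.

\medskip
\emph{Step 2: two priors.} Let $\mu_0$ and $\mu_1$ be the probability measures that give the $u_j$ with even and with odd $j$, respectively, weights proportional to $\sin^{2r}\varphi_j$. Fix the integer $r$ so large that $\mu_1(|u-\frac12|\le\varepsilon/4)\ge1-\varepsilon$ for all large $N$. We have $\sum_j(-1)^je^{il\varphi_j}=0$ for $|l|<N$. So the two normalizing constants agree, and $\mu_0-\mu_1$ annihilates all polynomials of degree less than $N-2r$.

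For each $l\in\{0,\dots,n\}$ let $v_l$ be a zero of $\Delta(\cdot)$ closest to $l/n$. Either $v_l=l/n$, or both numbers lie in $[\frac13,\frac23]$ and differ by at most $\pi/N$. The standard bound for binomial probabilities in terms of the Kullback-Leibler divergence gives
\[
\Prob_{v_l}(J=l)\ge\frac{\exp(-n\,\mathrm{KL}(l/n,v_l))}{n+1}\ge\frac c{n+1},
\]
because $n/N^2$ is bounded. Let $\nu$ be the empirical distribution of $v_0,\dots,v_n$. Under prior $i\in\{0,1\}$ we draw the parameters $u$ of the $m$ specimens independently from $(1-\varepsilon)\mu_i+\varepsilon\nu$.

Under prior $0$ the hypothesis $H_0$ holds. Under prior $1$, \eqref{odd} and Chebyshev's inequality show that $\bar\Delta\ge\delta:=(1-\varepsilon)^5\pi/N$ with probability tending to $1$.

\medskip
\emph{Step 3: the priors cannot be distinguished.} Under prior $0$ each value of $J$ has probability at least $c\varepsilon/(n+1)^2$. By Lemma~\ref{L1}(b), the $\chi^2$-divergence between the two distributions of $J$ is at most $Cn^3\lambda_{N-2r,n}/\varepsilon$. This is zero if $N-2r>n$. Otherwise, for large $p$,
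\[
1>\frac{N-2r}{n+1}\ge(1+\varepsilon)\frac Dp .
\]
Then $D<p$, so $2p\,h(D/p)=\log m$. Lemma~\ref{L1}(c) and convexity give $\lambda_{N-2r,n}\le m^{-1-\varepsilon}$. In both cases the divergence is $o(1/m)$. Hence the total variation distance between the two distributions of all data tends to $0$.

A test of level $\gamma$ therefore has average power at most $\gamma+o(1)$ under prior $1$. For any estimator,
\[
\E_0|\tilde T|+\E_1|\tilde T-\bar\Delta|\ge\E_0\min(|\tilde T|,\delta)+\E_1(\delta-|\tilde T|)_+-o(\delta)\ge(1-o(1))\delta .
\]
Since $N\sim2(1+2\varepsilon)D$ and $\varepsilon$ is arbitrarily small, the lower bounds in (b) and (c) follow. \qed

\subsection{Proof of Theorem~\ref{T2}: upper bound}

Constants may now depend on $s$ and $B$. We truncate all measurements to $[-B,B]$. The quantile functions are then bounded by $B$ and unchanged on $[\frac14,\frac34]$. The next lemma reduces the bias of a median. For $s>1$, the exponential cost of the reduction enters only a term of lower order in $p$.

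\begin{lemma}\label{L2}
Let $\eta=\frac12\min(s-1,\frac12)$ and $1\le\ell\le\sqrt n/20$. There is a linear combination $\hat Q$ of the order statistics of $n+1$ replicates such that, for every truncated quantile function $Q$ as above,
\[
|\E[\hat Q]-Q(\tfrac12)|\le C(\ell\sqrt n)^{-s},\qquad\sd(\hat Q)\le Cn^{-1/2}\big(1+e^{C\ell^2}n^{-\eta}\big).
\]
\end{lemma}

\begin{proof}
Let $d=\ell\sqrt n$ and $v=u-\frac12$. Fix a real even Schwartz function $\chi$ whose Fourier transform is $1$ near $0$ and vanishes outside $[-1,1]$. All its derivatives are bounded by one constant. Let $K$ be the Taylor polynomial of degree $\lceil4d\rceil$ of $K_0(v)=d\chi(dv)$ at $0$. On $|v|\le\frac12$, the difference $K-K_0$ and its first three derivatives are bounded by
\begin{equation}\label{taylor}
Cd^4\sum_{j\ge4d-2}\frac{(d/2)^j}{j!}\le Ce^{-2d}.
\end{equation}
Note that $\lceil4d\rceil+3\le n$, and $\lambda_{\lceil4d\rceil+3,n}^{-1}\le e^{C\ell^2}$ by Lemma~\ref{L1}(c). Let $w$ satisfy $\E_u[w(J)]=K(v)$. Represent the order statistics as $Q(U_0)\le\dots\le Q(U_n)$ with uniform order statistics $U_j$, and set
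\[
\hat Q=\frac1{n+1}\sum_{j=0}^nw(j)\,Q(U_j).
\]

\emph{Bias.} The density of $U_j$ is $(n+1)\Prob_u(J=j)$, so $\E[\hat Q]=\int_{-1/2}^{1/2}Q(\frac12+v)K(v)\,dv$. On this whole interval, $Q(\frac12+v)$ equals its Taylor polynomial of degree $s_0$ up to $C|v|^s$. The function $\chi$ has integral $1$, vanishing higher moments and rapid decay. With~\eqref{taylor}, the bias is therefore $O(d^{-s})$. In the same way, $\frac1{n+1}\sum_jw(j)=\int K=O(1)$.

\emph{Localization of the weights.} Let $\xi(j)=(j-n/2)/\sqrt n$. Differentiating the binomial probabilities gives $\E_u[\xi(J)w(J)]=AK(v)$, where
\[
A=\sqrt n\,v+n^{-1/2}(\tfrac14-v^2)\,\partial_v .
\]
By iteration, $\xi^3w$ is the unbiased estimator of $A^3K$, which has degree at most $\lceil4d\rceil+3$. In the variable $z=d\cdot v$ we have $A=z/\ell+\ell(\frac14-z^2/d^2)\partial_z$. Hence the $L^2$ norms of $K_0$ and $A^3K_0$ are at most $C\ell^3\sqrt d$. By~\eqref{taylor} and $d\ge\sqrt n$, the same holds for $K$ and $A^3K$ on $|v|\le\frac12$. Lemma~\ref{L1}(a) gives $\|(1+|\xi|)^3w\|\le e^{C\ell^2}n^{1/4}$. Since $\|(1+|\xi|)^{-1}\|\le Cn^{-1/4}$, the Cauchy-Schwarz inequality yields
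\begin{equation}\label{local}
\frac1{n+1}\sum_j|w(j)|\,(1+|\xi(j)|)^2\le e^{C\ell^2}.
\end{equation}

\emph{Variance.} Write $Q(u)=Q(\frac12)+q_1v+\tilde Q(u)$ with $|q_1|\le B$ and $|\tilde Q(u)|\le C|v|^{1+2\eta}$, taking $q_1=0$ if $s=1$. The $L^4$ norm of $U_j-\frac12$ is at most $C(1+|\xi(j)|)/\sqrt n$. By~\eqref{local} and Minkowski's inequality, $\tilde Q$ contributes at most $Ce^{C\ell^2}n^{-1/2-\eta}$ to $\sd(\hat Q)$.

For the linear part let $j_0=\lfloor n/2\rfloor$ and split $U_j=U_{j_0}+(U_j-U_{j_0})$. The first term contributes $O(n^{-1/2})$, because the mean of the weights is bounded. Differences of uniform order statistics have beta distributions up to sign, so
\[
\sd(U_j-U_{j_0})\le\sqrt{|j-j_0|}/n\le C(1+|\xi(j)|)\,n^{-3/4}.
\]
As $\eta\le\frac14$, another application of~\eqref{local} completes the proof.
\end{proof}

We have $\beta\le B$, so the upper bound is trivial for bounded $p$. Let $p$ be large. Apply Lemma~\ref{L2} to the first $\lfloor p/2\rfloor$ replicates of each method, with $\ell^2=1+c_0\min(p,\log m)$. This gives estimates $X_k$ of $\tilde x_k$ and $Y_k$ of $\tilde y_k$ with bias $O(R_s)$. For any $\vartheta>0$ we can choose $c_0>0$ so small that the lemma applies and their standard deviations, divided by $\sqrt m$, are at most
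\[
C(mp)^{-1/2}(1+m^\vartheta p^{-\eta}).
\]
This is $O(R_s)$ for suitable $\vartheta$. For $s=1$ take $\vartheta=\frac14$ and use $m^{-1/4}\le C(\log m)^{-1/2}$. For $s>1$ take $\vartheta=\eta/(4s)$. Then either $m^\vartheta\le p^\eta$, or $m>p^{4s}$ and the expression is at most $Cm^{-1/4}\le Cp^{-s}$. For known $\beta=1$, the mean of the $Y_k-X_k$ thus estimates $\alpha$ with error $O(R_s)$.

For the slope, let $Z_k$ be a middle order statistic of the unused replicates of $x$. Then $|Z_k|\le B$ and $\E(Z_k-\tilde x_k)^2\le C/p$. Put
\[
S_x=\frac1m\sum_k(Z_k-\bar Z)X_k,\qquad S_y=\frac1m\sum_k(Z_k-\bar Z)Y_k .
\]
Let $\hat\beta$ be $S_y/S_x$ truncated to $[0,B]$, and $0$ if $S_x=0$. Since $\sum_k(Z_k-\bar Z)=0$,
\[
S_y-\beta S_x=\frac1m\sum_k(Z_k-\bar Z)\big((Y_k-\tilde y_k)-\beta(X_k-\tilde x_k)\big).
\]
Conditioning on the $Z_k$ shows that this has $L^2$ norm $O(R_s)$. Likewise, $S_x$ is within $O(R_s)$ in $L^2$ of $\frac1m\sum_k(Z_k-\bar Z)\tilde x_k$. The latter has mean at least $1-C/\sqrt p\ge\frac34$ and variance $O(1/(mp))$. Hence $\Prob(S_x<\frac12)\le CR_s^2$, and
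\[
\E|\hat\beta-\beta|\le2\,\E|S_y-\beta S_x|+B\,\Prob(S_x<\tfrac12)\le CR_s .
\]
This proves the upper bound. \qed

\subsection{Proof of Theorem~\ref{T2}: lower bound}\label{sec:lower}

Let $c_k=2(-1)^k$. For normal errors of variance $1$, $\tilde x_k=c_k$ and $\alpha=0$, the slopes $1$ and $1+(mp)^{-1/2}$ have bounded Kullback-Leibler divergence. This gives the term $(mp)^{-1/2}$.

For the other two terms set
\[
r=\min(p+1,\lceil\log m\rceil),\qquad\tau=\frac1{100\sqrt{pr}},\qquad\delta=\frac{\tau^s}{100}.
\]
Then $\delta\ge c\big((p\log m)^{-s/2}+p^{-s}\big)$. For $|\theta|\le\tau r<\frac1{50}$ we generate each measurement of specimen $k$ independently as follows. With probability $\frac18-\theta$ it is uniform on $[-5,-4]$, and with probability $\frac18+\theta$ it is uniform on $[4,5]$. Otherwise we draw $v$ uniformly from $[-\frac38,\frac38]$ and report
\begin{equation}\label{curve}
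x=c_k+v\qquad\text{or}\qquad y=(c_k+v)\big(1+\delta\cos(\pi v/\tau)\big).
\end{equation}
Both functions increase in $v$, because $\delta/\tau\le\frac1{100}$. The quantiles of level $u\in[\frac14,\frac34]$ are thus given by~\eqref{curve} with $v=u-\frac12+\theta$. By the choice of $\delta$, Assumptions~\ref{A3} hold with a bound $B_0(s)$, which we take large enough to cover the normal example too. If $\theta=j\tau$ for an integer $j$, then
\[
\tilde y_k=(1+(-1)^j\delta)\,\tilde x_k .
\]

Draw $j+r\sim\Bin(2r,\frac12)$ independently for each specimen, conditioned on $j$ being even under one prior and odd under the other. The priors are supported on configurations with $\alpha=0$ and with $\beta=1+\delta$ and $\beta=1-\delta$, respectively. The difference $\mu$ of the two distributions of $\theta$ is a multiple of a finite difference of order $2r$. Its moments of order less than $2r$ therefore vanish.

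Let $\Lambda_\theta$ be the likelihood ratio of one specimen with respect to $\theta=0$. Each measurement contributes a factor $1-8\theta$, $1+8\theta$ or $1$. Hence $\E_{\theta=0}[\Lambda_\theta\Lambda_{\theta'}]=(1+16\theta\theta')^{2p}$. With $\binom{2p}l\le(2ep/l)^l$ and $|\int\theta^ld\mu|\le2(\tau r)^l$ we get
\[
\E_{\theta=0}\Big(\int\Lambda_\theta\,d\mu\Big)^2=\sum_{l=2r}^{2p}\binom{2p}l16^l\Big(\int\theta^l\,d\mu\Big)^2\le4\sum_{l\ge2r}\Big(\frac{16e}{10^4}\Big)^l\le100^{-2r}.
\]
If $r=p+1$, the first sum is empty. Otherwise $100^{-r}\le m^{-4}$. So the total variation distance between the two distributions of all data is at most $m\cdot\frac12m^{-4}\le\frac1{16}$. Every estimator has expected error at least $\frac{15}{16}\delta$ under one of the priors.

For $\alpha$ with known $\beta=1$, shift the intercept in the normal example, and use $y=c_k+v+\delta\cos(\pi v/\tau)$ in~\eqref{curve}. The priors then have $\alpha=\pm\delta$ and the same likelihood ratios. \qed

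\subsection{Proof of Theorem~\ref{T3}}

Let $\Delta_k(a,b)$ be the disagreement of $a+bx_{1,k}$ and $y_{1,k}$, and let $e_0=e(P_{d'})$. The two factors of $V_k(a,b)$ are independent and have a common mean $\tilde\Delta_k(a,b)$. By~\eqref{basic},
\[
\E[V_k(a,b)]=\tilde\Delta_k(a,b)^2,\qquad|\tilde\Delta_k(a,b)-\Delta_k(a,b)|\le e_0,\qquad|V_k(a,b)|\le4m^{1/4}.
\]

(a) We have $\Delta_k(\alpha,\beta)=0$, so the claim is Hoeffding's inequality.

(b) The vector $(V_k(a,b))_k$ is determined by the position of $(a,b)$ relative to the $mp^2$ lines $a+bx_{i,k}=y_{j,k}$. Given the data, it takes $O(m^2p^4)$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
\E\sup_{a,b}\Big|\frac1m\sum_k\big(V_k(a,b)-\E[V_k(a,b)]\big)\Big|\le Cm^{-1/4}\sqrt{\log(mp)}=o(D^{-2}).
\]
Moreover $e_0\le C/D$ by the proof of Theorem~\ref{T1}, since $D(m^{1/4},q)$ has the order of $D$. With probability tending to $1$, all $(a,b)\in\mathcal C$ thus satisfy
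\begin{equation}\label{small}
\frac1m\sum_k\Delta_k(a,b)^2\le C/D^2 .
\end{equation}

Let $r_k=\tilde y_k-a-b\tilde x_k$ and $\Delta=\Delta_k(a,b)$. If $|\Delta|<\frac12$, the pooled median is the $\frac{1+\Delta}2$-quantile of $a+bx_{1,k}$ and the $\frac{1-\Delta}2$-quantile of $y_{1,k}$. The Lipschitz condition then gives $|r_k|\le B(1+b)|\Delta|/2$. In all cases,
\[
|\Delta_k(a,b)|\ge c\min\big(1,|r_k|/(1+b)\big).
\]
Let $\rho=|a-\alpha|+|b-\beta|$. The $\tilde x_k$ are bounded and have variance at least $1$, so $\max_k|r_k|\le C\rho$ and $\frac1m\sum_kr_k^2\ge c\rho^2$. The left side of~\eqref{small} is therefore at least $c\min(1,\rho^2/(1+b)^2)$. As $1+b\le1+B+\rho$ and $D\to\infty$, we conclude that $\rho\le C/D$.

(c) Use the priors of section~\ref{sec:lower} with $s=1$, for which $\delta\ge c/D$. Under the first prior, the region contains both $(0,1+\delta)$ and $(0,1-\delta)$ with probability at least $1-2\gamma-\frac1{16}\ge\frac14$. \qed

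\subsection{Proof of Proposition~\ref{P}}

Let $\delta=1/\sqrt{3p}$. All masses below are spread uniformly over their intervals. As a null configuration, give $x$ mass $\frac12$ on each of $[0,1]$ and $[2,3]$, and give $y$ mass $\frac12$ on each of $[1,2]$ and $[3,4]$. As the alternative, give $x$ masses $\frac{1+\delta}2$ on $[1,2]$ and $\frac{1-\delta}2$ on $[3,4]$, and give $y$ masses $\frac{1-\delta}2$ on $[0,1]$ and $\frac{1+\delta}2$ on $[2,3]$. The disagreements are $0$ and $\delta$. The sorted patterns are the words
\[
x^{B_1}y^{p-B_2}x^{p-B_1}y^{B_2}\qquad\text{and}\qquad y^{p-A_2}x^{A_1}y^{A_2}x^{p-A_1},
\]
where $B_1,B_2$ are independent $\Bin(p,\frac12)$ and $A_1,A_2$ are independent $\Bin(p,\frac{1+\delta}2)$. Count the $x$'s below each $y$. This shows that the first word arises from the second by increasing $y$'s whenever $A_1\le B_1$ or $A_2\le B_2$. It suffices to couple $(A_1,A_2)$ and $(B_1,B_2)$ so that this always happens. Doing so independently for all specimens bounds the power by the level.

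By the marriage theorem for probability measures~\cite{Strassen}, such a coupling exists if each set of values of $(A_1,A_2)$ has at most the probability of its set of admissible partners. Let $i$ and $j$ be the smallest first and second coordinates in the set, and put $a_i=\Prob(A_1\ge i)$ and $b_i=\Prob(B_1\ge i)$. The condition follows from
\[
a_ia_j+(1-b_i)(1-b_j)\le1 ,
\]
and hence from $a_i^2+(1-b_i)^2\le1$ for all $i$.

Both likelihood ratios between the two binomial distributions have second moment at most $(1-\delta^2)^{-p}\le\frac32$. The Cauchy-Schwarz inequality gives $a_i^2\le\frac32b_i$ and $(1-b_i)^2\le\frac32(1-a_i)$. If $b_i\le\frac12$, the first bound implies $a_i^2\le1-(1-b_i)^2$. Otherwise $a_i\ge b_i>\frac12$, and the second implies $(1-b_i)^2\le1-a_i^2$. \qed

\end{document}
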